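# Nonnegative LUNA Attention: A Classification of the Approximable Shift-Invariant Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

LUNA builds linear-attention features from learned projections, learned scalar channels and a scalar envelope. With signed channels, these features approximate every continuous shift-invariant positive-definite kernel on compact sets. The implementation, however, keeps the channels nonnegative by default. We determine exactly how much of the guarantee survives this constraint.

In head dimension $d\ge2$, with arbitrarily many projections and channels, such a kernel can be approximated uniformly on every compact set if and only if it has one of two forms. It is either a mixture of one-dimensional kernels with nonnegative features, or a Gaussian times a single such kernel. Consequently, the only approximable isotropic kernels that decay faster than $1/r$ are Gaussians, which are softmax kernels up to token-wise factors. Laplace and Matérn kernels have a positive error floor independent of the width, and $(1+r^2)^{-\alpha}$ is approximable exactly when $\alpha\le1/2$. In three dimensions, $e^{-|x-y|}$ is approximable on a ball exactly when its diameter is at most $1$. The classification assumes no smoothness of the kernel and no bounds on the parameters.

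## 1 Introduction

Linear attention replaces the softmax kernel by an inner product of finite feature vectors, which makes its cost linear in the sequence length [2, 3]. Shahbazi et al. [1] propose learning these features. Their mechanism, LUNA, uses

$$
\phi(x)=\frac{h(x)}{\sqrt m}\,\big[\psi_\ell(w_i^\top x+b_i)\big]_{i\le m,\ \ell\le L},
\qquad K(x,y)=\phi(x)^\top\phi(y), \tag{1}
$$

with $m$ projections, $L$ channels $\psi_\ell$ and an envelope $h$. Proposition 2 of [1] states that this form approximates positive-definite kernels $h_0(x)k(x-y)h_0(y)$ on compact sets, under regularity assumptions.

That proposition rests on Bochner's theorem, so its channels approximate sines and cosines. The implementation in [1] ends each channel with a ReLU by default, which keeps the attention weights nonnegative. Can the guarantee be extended to this model, at least for positive targets?

There is reason to hope so. The Gaussian kernel has signed Fourier features, but a suitable envelope also gives it positive ones [3]. A learned envelope might do the same for other kernels. We show that the Gaussian is essentially the only case in which this happens.

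**Contributions.** For a single head of the form (1) with nonnegative channels and $d\ge2$:

- We classify the continuous shift-invariant kernels that can be approximated on all compact sets (Theorem 1). The list includes a family reached by letting the projections merge while the envelope diverges.
- We prove that, even on a fixed ball, the envelope can make such a kernel approximable only if the kernel is Gaussian on a hyperplane (Theorem 2).
- We derive width-independent error floors for standard kernels and for their normalized attention outputs, with sharp thresholds in two examples (Section 4).

## 2 Related Work

### 2.1 Positive Features and Sliced Kernels

Random Fourier features approximate all continuous shift-invariant positive-definite kernels, but take both signs [4]. Performer [3] uses the template (1) with fixed channels and gives positive features for the Gaussian and softmax kernels. Later work reduces their variance [5]. SLAY [6] obtains positive features for another attention kernel from a Bernstein mixture representation.

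Writing a kernel as an average of one-dimensional kernels is the idea behind turning bands [7] and kernel slicing [8]. In those methods the one-dimensional kernels may be signed, and there is no envelope.

### 2.2 Lower Bounds for Kernel Attention

Opazo [9] proves an exponential lower bound on the feature rank of nonnegative kernel attention for a three-token task. Sui, Zhang and Tang [10] bound the rank needed to approximate softmax attention. Rux, Hertrich and Neumayer [11] bound the capacity of a finite feature map by its dimension. They also show that an exactly shift-invariant finite feature map gives a finite cosine sum.

### 2.3 Positioning This Work

The obstructions in [9–11] come from a limit on the feature dimension. Ours persists as the feature dimension tends to infinity. It comes from combining nonnegativity, one-dimensional channels and a shared envelope. We know of no earlier description of the resulting closure.

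The proof uses John's ultrahyperbolic equations [12] and Nečas's inequality [13]. The parallelogram argument in Appendix D is a relative of the Kac–Bernstein characterization of the normal law [14].

## 3 Approximable Kernels for Nonnegative Linear Attention

### 3.1 Preliminaries: The Model and Its Limits

A *nonnegative LUNA kernel* is a kernel (1) with $h$ continuous and all $\psi_\ell$ continuous and nonnegative. It is *ungated* if $h\equiv1$, the default in the experiments of [1]. On a compact set, these are exactly the finite sums

$$
K(x,y)=\sum_j\phi_j(x)\phi_j(y),\qquad \phi_j(x)=h(x)\,\psi_j(w_j^\top x),\quad |w_j|=1,\quad \psi_j\ge0. \tag{2}
$$

Indeed, biases can move the ranges of the projections to disjoint intervals, on which one shared channel can equal the different $\psi_j$. Restricting the envelope and channels to MLPs, with a final ReLU on the channels, does not change the uniform closure.

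**Definition 1.** A *profile* is a real continuous positive-definite function $k$ on $\mathbb R^d$ with $k(0)=1$. Let $\Omega$ be an open ball or $\mathbb R^d$. The profile is *attainable on $\Omega$* if $k(x-y)$ is a locally uniform limit on $\Omega\times\Omega$ of nonnegative LUNA kernels.

All parameters may change along the sequence. A continuous nonvanishing factor $h_0$ can be absorbed into $h$. Thus $h_0(x)k(x-y)h_0(y)$ is approximable exactly when $k$ is attainable.

Let $\mathcal P$ be the locally uniform closure of the autocorrelations

$$
f(t)=\int_{\mathbb R}\chi(s)\chi(s+t)\,ds,\qquad 0\le\chi\in L^2(\mathbb R).
$$

By Lemma 2 below, a one-dimensional profile is attainable on $\mathbb R$ exactly when it lies in $\mathcal P$. Adding widely separated functions $\chi$ shows that $\mathcal P$ is a convex cone. It contains Gaussians, nonnegative constants and the triangles $(1-|t|/a)_+$. Mixing these triangles and constants, as in Pólya's criterion, gives every continuous even $f\ge0$ that is convex and nonincreasing on $[0,\infty)$.

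We call $k$ *Gaussian* if $k=e^{-Q}$ for a positive-semidefinite quadratic form $Q(z)=z^\top Az$. We call it a *ridge* if it depends only on one linear form $\theta^\top z$. The Performer identity reads

$$
e^{-Q(x-y)}=e^{-2Q(x)}e^{-2Q(y)}\,\mathbb E_{\tau\sim\mathcal N(0,2A)}\big[e^{\tau^\top x}e^{\tau^\top y}\big]. \tag{3}
$$

### 3.2 Our Results: Two Families

**Theorem 1 (Classification).** *Let $d\ge2$. A profile $k$ is attainable on $\mathbb R^d$ if and only if at least one of the following holds.*

- **(S)** *$k(z)=\mathbb E\,[F(w^\top z)]$ for a random pair $(w,F)\in S^{d-1}\times\mathcal P$ with $F(0)=1$.*
- **(G)** *$k(z)=e^{-Q(z)}f(\theta^\top z)$ for a positive-semidefinite quadratic form $Q$, a unit vector $\theta$ and some $f\in\mathcal P$.*

*It is attainable on $\mathbb R^d$ by ungated kernels if and only if (S) holds.*

**Theorem 2 (Local rigidity).** *Let $d\ge2$, and let $k$ be a profile attainable on an open ball. Then $k$ is attainable on that ball by ungated kernels, or its restriction to some hyperplane through the origin is Gaussian. In particular, the first alternative holds if $k$ is isotropic and not Gaussian.*

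*Sketch of the proofs.* Every ungated kernel $J$ satisfies John's equations

$$
\partial_{x_a}\partial_{y_b}J=\partial_{x_b}\partial_{y_a}J \tag{4}
$$

in the sense of distributions. Suppose first that at least two projection directions survive in the limit. Then the normalized reciprocal envelopes have a weak limit $g$, and $g(x)g(y)k(x-y)$ solves (4). We show that $g$ is constant unless $k$ is Gaussian or a ridge. This leads to (S).

Suppose instead that all directions merge into one direction $\theta$. The envelopes may now diverge, but they cancel from certain products of features around closed polygons. Parallelograms force the limiting features to be Gaussian along $\theta^\perp$. Triangles then force their centres to move linearly with $\theta^\top x$. This leads to (G). Full proofs are in Appendices A–E.

## 4 Consequences for Standard Kernels

### 4.1 Tails

**Corollary 1.** *Let $d\ge2$. An isotropic profile $k(z)=\kappa(|z|)$ with $\liminf_{r\to\infty}r\kappa(r)=0$ is attainable on $\mathbb R^d$ if and only if it is Gaussian. For $\alpha>0$, the profile $(1+|z|^2)^{-\alpha}$ is attainable on $\mathbb R^d$ if and only if $\alpha\le1/2$.*

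*Proof.* An isotropic profile of type (G) is Gaussian on $\theta^\perp$, hence everywhere. For type (S), choose $a>0$ such that $F\ge1/2$ on $[-a,a]$ with probability at least $1/2$. Let $\sigma$ be uniform on the unit sphere. Since $F\ge0$, we get $\kappa(r)\ge\frac14\Pr(|\sigma_1|\le a/r)\ge c/r$ for large $r$. This proves the first claim and excludes $\alpha>1/2$.

For $\alpha\le1/2$, take independent $\omega\sim\mathcal N(0,I_d)$ and $T\sim\mathrm{Beta}(\alpha,\frac12-\alpha)$, with $T=1$ if $\alpha=1/2$. The beta–gamma identity gives

$$
(1+|z|^2)^{-\alpha}=\mathbb E\,(1+T|z|^2)^{-1/2}=\mathbb E\,e^{-T(\omega^\top z)^2/2},
$$

which is of type (S). ∎

### 4.2 Error Floors on a Fixed Ball

**Corollary 2.** *Let $\kappa(|z|)$ be a non-Gaussian profile on $\mathbb R^3$, and suppose that $r\kappa(r)>r'\kappa(r')$ for some $0<r<r'\le\rho$. There is $\varepsilon(\kappa,\rho)>0$ such that every nonnegative LUNA kernel, in every dimension $d\ge3$, satisfies*

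$$
\sup_{|x|,|y|\le\rho/2}\big|K(x,y)-\kappa(|x-y|)\big|\ge\varepsilon(\kappa,\rho).
$$

*If $\kappa>0$ on $[0,\rho]$, the same holds, with another constant, for the worst-case error of normalized attention with one query and two keys in this ball and values $1$ and $0$.*

*Proof.* The restriction of (1) to a subspace has the same form, so we may take $d=3$. If the infimum of the error were zero, Theorem 2 would give ungated approximants.

For ungated $K$ we have $K(z/2,-z/2)=\sum_jF_j(w_j^\top z)$ with $F_j\ge0$. By Archimedes' theorem, its mean over $|z|=r$ is $\frac1{2r}\int_{-r}^r\sum_jF_j$. So $r$ times this mean is nondecreasing. The same then holds for $r\kappa(r)$ on $[0,\rho]$, a contradiction.

The attention output is $K(x,y)/(K(x,y)+K(x,y'))$. If these outputs converge uniformly to those of the target, so do the ratios $K(x,y)/K(x,y')$. Then

$$
\frac{K(x,y)}{K(0,0)}=\frac{K(x,y)}{K(x,0)}\cdot\frac{K(0,x)}{K(0,0)}\longrightarrow\kappa(|x-y|)
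$$

uniformly, contrary to the first part. ∎

For the Laplace kernel in $\mathbb R^3$, the resulting threshold $\rho=1$ is sharp. The function $f(t)=(1-|t|)_+e^{-|t|}$ is convex and nonincreasing on $[0,\infty)$, so it lies in $\mathcal P$. For uniform $w\in S^2$ and $0<|z|\le1$, we have $\mathbb Ef(w^\top z)=|z|^{-1}\int_0^{|z|}f=e^{-|z|}$.

**Table 1.** Isotropic examples, with $r=|x-y|$.

| Profile | Attainable on $\mathbb R^d$, $d\ge2$ | For $d\ge3$, error floor when the diameter exceeds |
|---|---|---|
| $e^{-r^2}$ | yes, envelope needed | no floor |
| $(1+r^2)^{-\alpha}$, $0<\alpha\le1/2$ | yes, ungated | no floor |
| $(1+r^2)^{-\alpha}$, $\alpha>1/2$ | no | $(2\alpha-1)^{-1/2}$ |
| $e^{-r^\alpha}$, $0<\alpha<2$ | no | $\alpha^{-1/\alpha}$ |
| Matérn, $(1+r)e^{-r}$ | no | $(1+\sqrt5)/2$ |
| $\frac12(e^{-r^2}+e^{-2r^2})$ | no | $1/\sqrt2$ |

The last row shows that the attainable class is not convex. Among anisotropic profiles, $e^{-|z_1|-z_2^2}$ is attainable on $\mathbb R^2$. The profile $e^{-|z_1|-|z_2|}$ is not: it is Gaussian on no line, and its circular means decay too fast for (S).

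## 5 Conclusion

With nonnegative channels, LUNA's approximation guarantee holds exactly for the families (S) and (G). Sharing the envelope is essential to the obstruction. If each channel has its own envelope, summing (3) over scales approximates every Gaussian scale mixture, including the Laplace and Matérn kernels.

The results concern one head whose queries and keys share a feature map and range over a full-dimensional set. The constant in Corollary 2 comes from a compactness argument and is not explicit.

# Supplementary Material

## A Notation and Fundamental Results

Write $k(z)=\int e^{i\xi^\top z}\,d\nu(\xi)$, where $\nu$ is the spectral probability measure. We use two elementary facts.

- **(E1)** If $k=1$ on a nonempty relatively open subset of $\theta^\perp$, then $k$ is a ridge. Indeed, $k(z)=1$ means $e^{i\xi^\top z}=1$ $\nu$-a.e., so $\{k=1\}$ is a group of periods of $k$.
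- **(E2)** If the restriction of $k$ to a subspace is Gaussian near $0$, it is Gaussian on the whole subspace. Indeed, normal laws are determined by their moments.

Put $u\wedge v=uv^\top-vu^\top$. A vector field $V$ is *curl-free* if $\partial_aV^b=\partial_bV^a$ as distributions. Nečas's inequality [13] states that, on a ball $B$ and for $1<p<\infty$, every $u\in L^p(B)$ with mean $u_B$ satisfies

$$
\|u-u_B\|_{L^p(B)}\le C\|\nabla u\|_{W^{-1,p}(B)}.
$$

**Lemma 1 (Two curl equations).** *Let $V_1,V_2$ be continuous vector fields near $x_0$ that are linearly independent at $x_0$. For every sufficiently small ball $B$ centred at $x_0$, there are a constant $C$ and a function $0\le\zeta\in C_c^\infty(B)$ with $\int\zeta=1$ such that the following hold.*

*(a) Let $p\in\{2,4\}$ and $u,E_1,E_2\in L^p(B)$. If both fields $uV_i+E_i$ are curl-free in $B$, then*

$$
\|u\|_p\le C\Big(\|E_1\|_p+\|E_2\|_p+\Big|\int u\zeta\Big|\Big).
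$$

*(b) Let $V_1,V_2\in C^j(B)$ with $j\ge1$, and let $u\in L^2(B)$. If both fields $uV_i$ are curl-free, then $u\in C^j(B)$, and $u$ vanishes everywhere or nowhere.*

*Proof.* For independent $v_1,v_2$, the map $\xi\mapsto(\xi\wedge v_1,\xi\wedge v_2)$ is injective. It has a left inverse that depends smoothly on $v_1,v_2$.

(a) Suppose first that the $V_i$ are constant. Then $\nabla u$ is a fixed linear combination of first derivatives of the $E_i$. Fix $\zeta$ on the unit ball. Nečas's inequality gives

$$
\Big\|u-\int u\zeta\Big\|_p\le C'\|u-u_B\|_p\le C_0\big(\|E_1\|_p+\|E_2\|_p\big).
$$

After rescaling $\zeta$, the same $C_0$ works on every ball. In general, replace $E_i$ by $E_i+u(V_i-V_i(x_0))$. On a small ball, the additional terms are absorbed into the left side.

(b) The left inverse turns the two equations into $\nabla u=uX$ with $X\in C^{j-1}$. Repeated Sobolev embedding makes $u$ continuous, and the equation then makes it $C^j$. Along any segment, $u$ solves a homogeneous linear ODE, which gives the last claim. ∎

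## B Constructions and the Ungated Case

**Lemma 2.** *For $d\ge1$, a profile is attainable on $\mathbb R^d$ by ungated kernels if and only if it has the form (S). If $k$ is attainable on $\mathbb R^d$ with envelopes, then $t\mapsto k(tv)$ belongs to $\mathcal P$ for every $v\in\mathbb R^d$.*

*Proof.* **Sufficiency.** By the law of large numbers for random continuous functions, a profile of type (S) is a locally uniform limit of finite sums $\sum_jf_j(w_j^\top z)$ with $f_j\in\mathcal P$. We may take each $f_j$ to be the autocorrelation of a continuous, compactly supported $\chi_j\ge0$. Then

$$
f_j(w_j^\top(x-y))=\int\chi_j(w_j^\top x+b)\,\chi_j(w_j^\top y+b)\,db,
$$

and the Riemann sums of this integral are ungated kernels.

**Necessity.** Take a smooth $\eta\ge0$ supported in the unit ball with $\int\eta^2=1$, and put $\eta_R(x)=R^{-d/2}\eta(x/R)$. Let $K$ be an ungated kernel (2) within $1/R$ of the target on the ball of radius $2R$. Let $f_j$ be the autocorrelation of

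$$
\chi_j(s)=\psi_j(s)\Big(\int_{w_j^\top x=s}\eta_R^2\Big)^{1/2}.
$$

Apply $\langle a,b\rangle\le\|a\|\|b\|\le\frac12(\|a\|^2+\|b\|^2)$ to the restrictions of $\eta_R$ and $\eta_R(\cdot+z)$ to each hyperplane $w_j^\top x=s$. Since $\psi_j\ge0$, this gives

$$
\int K(x,x+z)\,\eta_R(x)\eta_R(x+z)\,dx\;\le\;\sum_jf_j(w_j^\top z)\;\le\;\int K(x,x+z)\,\frac{\eta_R(x)^2+\eta_R(x+z)^2}{2}\,dx.
$$

Both outer terms tend to $k(z)$ as $R\to\infty$. After normalizing at $z=0$, we obtain $k(z)=\lim_R\mathbb E\,\widehat{\gamma_R}(w_R^\top z)$, where $\gamma_R$ is a random probability measure on $\mathbb R$ with $\widehat{\gamma_R}\in\mathcal P$.

Let $R$ run through the integers. By Lévy's continuity theorem the mean measures $\mathbb E\gamma_R$ are tight, so the laws of $(w_R,\gamma_R)$ are tight. The condition $\widehat\gamma\in\mathcal P$ is weakly closed. Any subsequential limit therefore gives (S).

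**Restriction to a line.** Since $K(x,x)\to1$, the envelopes eventually have constant sign on any given compact interval. On a line, $|h|$ can be absorbed into the channels. Now apply the case $d=1$, in which (S) means membership in the closed convex cone $\mathcal P$. ∎

**Lemma 3.** *Every profile of type (G) is attainable on $\mathbb R^d$.*

*Proof.* We may assume that $f$ is the autocorrelation of a continuous, compactly supported $\chi\ge0$. Discretize this integral and the expectation in (3). On any compact set, the target is then approximated by finitely many features

$$
c_j\,e^{-2Q(x)+\tau_j^\top x}\,\chi(\theta^\top x+b_j),\qquad c_j\ge0.
$$

Choose

$$
h(x)=e^{-2Q(x)-N\theta^\top x},\qquad w_j=\theta+\tau_j/N,\qquad \psi_j(s)=c_je^{Ns}\chi(s+b_j).
$$

Then $h(x)\psi_j(w_j^\top x)=c_je^{-2Q(x)+\tau_j^\top x}\chi(\theta^\top x+b_j+\tau_j^\top x/N)$. As $N\to\infty$, this converges locally uniformly to the required feature. ∎

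## C Rigidity of the Envelope

In Appendices C and D, $d\ge2$ and $\Omega$ is $\mathbb R^d$ or an open ball, which we centre at $0$. We fix kernels $K_n$ of the form (2), with envelopes $h_n$, that converge to $k(x-y)$ locally uniformly on $\Omega\times\Omega$. On each compact subset of $\Omega$, the envelopes eventually have constant nonzero sign. Replacing $h_n$ by $|h_n|$, we take them to be positive there. The index $n$ is suppressed in $\phi_j$, $\psi_j$ and $w_j$.

### C.1 The Surviving Directions

Define

$$
M_n(x,y)=\sum_j\phi_j(x)\phi_j(y)\,w_jw_j^\top .
$$

For any $y$ and $v$, the field $M_n(\cdot,y)v/h_n$ is a linear combination of the gradient fields $\psi_j(w_j^\top x)w_j$. It is therefore curl-free.

**Lemma 4.** *Along a subsequence, $M_n$ converges locally uniformly to a continuous $M$. Let $U$ be the open set of $y\in\Omega$ with $\operatorname{rank}M(y,y)\ge2$.*

*(a) Each entry of $M(\cdot,y)$ has the form $x\mapsto\int e^{i\xi^\top x}F(\xi)\,d\nu(\xi)$ with $F\in L^2(\nu)$.*

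*(b) For $y\in\Omega\setminus U$, there is a unit vector $\theta_y$ with $M(x,y)=k(x-y)\theta_y\theta_y^\top$ for all $x\in\Omega$. The matrix $\theta_y\theta_y^\top$ is locally constant on $\Omega\setminus U$.*

*Proof.* For complex coefficients $c_r$, Cauchy–Schwarz gives

$$
\Big|\sum_rc_rM_n(x_r,y)_{ab}\Big|^2\le K_n(y,y)\sum_{r,s}c_r\bar c_sK_n(x_r,x_s).
$$

The $K_n$ are locally bounded and locally equicontinuous, and $M_n(x,y)=M_n(y,x)$. So Arzelà–Ascoli applies to the $M_n$. In the limit, the inequality says that $\sum_r c_re^{i\xi^\top x_r}\mapsto\sum_r c_rM(x_r,y)_{ab}$ is a bounded functional on a subspace of $L^2(\nu)$. The Riesz representation theorem gives (a).

The matrix $M(x,y)$ is symmetric and has trace $k(x-y)$. For $y\notin U$ we thus have $M(y,y)=\theta_y\theta_y^\top$. If $v\perp\theta_y$, then

$$
|M_n(x,y)v|^2\le K_n(x,x)\,v^\top M_n(y,y)v\to0.
$$

This proves the formula in (b). Local constancy follows from $M(x,y)=M(y,x)$, because $k>0$ near $0$. ∎

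### C.2 Two Directions Force a Constant Envelope

**Proposition 1.** *Suppose that $k$ is neither Gaussian nor a ridge. For every $x_0\in U$, there are a ball $B$ centred at $x_0$ and constants $c_n>0$ such that $c_n/h_n\rightharpoonup1$ weakly in $L^4(B)$.*

*Proof.* **Step 1: a limiting envelope.** Choose $v_1,v_2$ so that the fields $V_i=M(\cdot,x_0)v_i$ are independent at $x_0$. Take $B\Subset\Omega$ so small that $k>0$ on $B-B$ and Lemma 1 applies to $B$ and all smaller concentric balls. Normalize $g_n=c_n/h_n$ by $\int g_n\zeta=1$.

Apply Lemma 1(a) with $u=g_n$ and $E_i=g_n\,(M_n-M)(\cdot,x_0)v_i$. Since $\|E_i\|_4=o(1)\|g_n\|_4$, the sequence $g_n$ is bounded in $L^4(B)$. Let $g$ be any weak limit point. Then $g\ge0$, $\int g\zeta=1$, and the fields $gV_i$ are curl-free. It suffices to prove that $g$ is constant. Suppose that it is not.

The ungated kernels $J_n=g_n(x)g_n(y)K_n(x,y)$ converge weakly, along the subsequence, to $J=g(x)g(y)k(x-y)$. Hence $J$ satisfies (4) on $B\times B$.

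**Step 2: two curl equations for $k$.** For $\varphi\in C_c^\infty(B)$ and small $z$, define the continuous field

$$
W_\varphi(z)=\int g(y)g(y+z)\nabla\varphi(y)\,dy.
$$

The $j$-th term of $\int J_n(y+z,y)\nabla\varphi(y)\,dy$ is $w_j$ times a function of $w_j^\top z$, so it is curl-free in $z$. Passing to the limit, $kW_\varphi$ is curl-free near $0$.

The vectors $W_\varphi(0)=\int g^2\nabla\varphi$ form a nonzero linear space. Suppose that this space is a line $\mathbb R\theta$. Then $g$ depends only on $\theta^\top x$, so $W_\varphi(z)=\omega(\theta^\top z)\theta$, with $\omega(0)\ne0$ for some $\varphi$. The curl equation makes $k(z)\omega(\theta^\top z)$ a function of $\theta^\top z$ near $0$. By (E1), $k$ is a ridge, which we excluded.

So there are $\varphi_1,\varphi_2$ whose fields $W_1,W_2$ are independent at $0$. Fix a concentric open ball $B'\Subset B$ containing the supports of $\varphi_1$ and $\varphi_2$.

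**Step 3: regularity.** Write $\Delta_tu=u(\cdot+t)-u$, and for small $t\in\mathbb R^d$ put

$$
\mu(t)=|t|+\|\Delta_tg\|_{L^2(B')}.
$$

We show that $\mu(t)=O(|t|)$. The fields $G_i=g\nabla\varphi_i$ satisfy $\|\Delta_tG_i\|_2\le C\mu(t)$, and

$$
\Delta_tW_i(z)=\int G_i(y)\,\Delta_tg(y+z)\,dy,\qquad
\Delta_t^2W_i(z)=\int\big(G_i(y-t)-G_i(y)\big)\,\Delta_tg(y+z)\,dy.
$$

Thus $|\Delta_tW_i|\le C\mu(t)$ and $|\Delta_t^2W_i|\le C\mu(t)^2$ near $0$. The following fields are curl-free near $0$:

$$
\begin{aligned}
\Delta_t(kW_i)&=(\Delta_tk)W_i+k(\cdot+t)\,\Delta_tW_i,\\
\Delta_t^2(kW_i)&=(\Delta_t^2k)W_i+2(\Delta_tk)(\cdot+t)\,\Delta_tW_i+k(\cdot+2t)\,\Delta_t^2W_i.
\end{aligned}
$$

Let $B_0$ be a small ball centred at $0$. Apply Lemma 1(a) to the first line on $2B_0$, and then to the second line on $B_0$. A $j$-th difference tested against a fixed smooth function is $O(|t|^j)$, so

$$
\|\Delta_tk\|_{L^2(2B_0)}\le C\mu(t),\qquad \|\Delta_t^2k\|_{L^2(B_0)}\le C\mu(t)^2. \tag{5}
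$$

Next let $T_tF(x)=\int e^{i\xi^\top x}(e^{i\xi^\top t}-1)F(\xi)\,d\nu(\xi)$. Let $B''$ be a ball with $B''-B''\subset\frac12B_0$. For $u\in L^{4/3}(B'')$, Young's inequality and (5) give

$$
\|T_t^*u\|_{L^2(\nu)}^2=-\iint\Delta_t^2k(x-y-t)\,u(x)\overline{u(y)}\,dx\,dy\le C\mu(t)^2\|u\|_{4/3}^2.
$$

By duality and a finite cover of $B'$,

$$
\|T_tF\|_{L^4(B')}\le C\mu(t)\|F\|_{L^2(\nu)}.
$$

By Lemma 4(a), each component of $\Delta_tV_i$ equals $T_tF$ for a fixed $F\in L^2(\nu)$. Split $F$ into a compactly supported part, whose contribution is $O(|t|)$, and a remainder of small norm. For every $\varepsilon>0$ this gives

$$
\|\Delta_tV_i\|_{L^4(B')}\le C_\varepsilon|t|+\varepsilon\mu(t).
$$

Finally, $(\Delta_tg)V_i+g(\cdot+t)\Delta_tV_i$ is curl-free on $B'$. Lemma 1(a) with $p=2$, together with $g\in L^4$ and Hölder's inequality, yields

$$
\mu(t)\le C_\varepsilon'|t|+C\varepsilon\mu(t),
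$$

with $C$ independent of $\varepsilon$. Taking $\varepsilon$ small proves $\mu(t)=O(|t|)$. Hence $g\in H^1(B')$.

Each $W_i$ is now a correlation of two $H^1$ functions, so it is $C^2$ near $0$. By Lemma 1(b), $k$ is $C^2$ near $0$. Therefore $H=\int\xi\xi^\top d\nu$ is finite and $k\in C^2(\mathbb R^d)$. By Lemma 4(a) the $V_i$ are $C^1$, and Lemma 1(b) makes $g$ positive and $C^1$ on $B$. Since $k$ is not a ridge, $\operatorname{rank}H\ge2$.

**Step 4: solving John's equations.** Put $X=\nabla\log g$ and $Y=\nabla\log k$. The field $X$ is continuous. The field $Y$ is $C^1$, with $Y(0)=0$ and Jacobian $Y'(0)=-H$. Equation (4) becomes

$$
\big(X(x)+Y(x-y)\big)\wedge\big(X(y)-Y(x-y)\big)=0\qquad(x,y\in B). \tag{6}
$$

Choose $x_1$ with $X(x_1)\ne0$. The vectors $X(y)-Y(x_1-y)$ cannot all be multiples of $X(x_1)$. Otherwise (6), for $y$ near $x_1$, would make $Y(z)$ parallel to $X(x_1)$ for all small $z$, forcing $\operatorname{rank}H\le1$. So two values of $y$ give independent second factors in (6) for $x$ near $x_1$. Solving these two linear equations for $X(x)$ shows that $X$ is $C^1$ near $x_1$.

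Work in a ball on which $X$ is $C^1$ and nonzero. Differentiating (6) in $x$ at $x=y$ gives $(X'v-2Hv)\wedge X=0$ for every $v$. The matrix $X'-2H$ is symmetric, so

$$
X'=2H+\lambda XX^\top
$$

for a continuous function $\lambda$. It follows that locally $X(x)-2Hx=\Gamma(\log g(x))$ for a $C^1$ curve $\Gamma$, with $\Gamma'(\log g)=\lambda X$.

Suppose that $\lambda(x)\ne0$. Then $X$ has constant direction along the level set of $g$ through $x$. Differentiating along this level set shows that $X'v=2Hv$ is parallel to $X(x)$ for every $v\perp X(x)$. So $v^\top Hv=0$ on a hyperplane, which contradicts $\operatorname{rank}H\ge2$. Hence $\lambda\equiv0$, and $X(x)=2Hx+b$ on this ball.

Substituting $x=u+z/2$ and $y=u-z/2$ in (6) gives

$$
X(u)\wedge\big(Hz+Y(z)\big)=0.
$$

Since $\operatorname{rank}H\ge2$, two of the vectors $X(u)$ are independent. Thus $Y(z)=-Hz$ near $0$. By (E2), $k$ is Gaussian, a contradiction. ∎

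**Proposition 2.** *Suppose that $k$ is neither Gaussian nor a ridge, and that $U\ne\emptyset$. Then $k$ is attainable on $\Omega$ by ungated kernels.*

*Proof.* By Proposition 1, every field $M(\cdot,y)v$ with $y\in\Omega$ is curl-free on $U$, being locally the weak limit of $c_nM_n(\cdot,y)v/h_n$.

We first show that $U=\Omega$. Otherwise choose $x_*\in\Omega\cap\partial U$ and put $\theta=\theta_{x_*}$. Use the norm $\max(|\theta^\top x|,\,|x-\theta\theta^\top x|)$, whose balls are cylinders with axis $\theta$. Take a point of $U$ very close to $x_*$, and let $Z$ be the largest open cylinder about it contained in $U$. Its closure lies in $\Omega$ and contains a point $y\notin U$ with $\theta_y=\pm\theta$.

By Lemma 4(b), $k(\cdot-y)\theta$ is curl-free in $Z$. So $k(x-y)$ depends only on $\theta^\top x$ in $\overline Z$, and it equals $1$ on the cross-section through $y$. By (E1), $k$ is a ridge, a contradiction.

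Proposition 1 now applies at every point of $\Omega$. On overlapping balls, the ratio of the normalizing constants tends to $1$. Since $\Omega$ is connected, one sequence $c_n$ gives $c_n/h_n\rightharpoonup1$ on every compact subset. The ungated kernels $J_n$ therefore converge to $k(x-y)$ weakly in $L^2_{\rm loc}(\Omega\times\Omega)$.

Convolve each variable with a nonnegative mollifier of small support. This preserves the ungated form (2) and turns weak convergence into uniform convergence on compact sets away from the boundary. Shrinking the mollifier completes the proof. ∎

## D Merging Directions

Suppose that $U=\emptyset$. By Lemma 4(b), $\theta_y\theta_y^\top$ is constant on $\Omega$. Rotate so that $\theta_y=e_1$, and write $x=(s,p)\in\mathbb R\times\mathbb R^{d-1}$.

**Proposition 3.** *Let $Z=I\times D\Subset\Omega$, where $I$ is an open interval and $D$ is an open ball, both centred at $0$. There are a positive-semidefinite form $Q(p)=p^\top Ap$ and a vector $b\in\mathbb R^{d-1}$ such that*

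$$
k(s,p)=k(s,0)\exp\big(-Q(p)+2s\,b^\top Ap\big)\qquad\text{on }Z-Z. \tag{7}
$$

*Proof.* **Step 1: a limiting distribution of features.** Norms in this step are in $L^2(Z)$. Discard zero features, and choose signs so that $e_1^\top w_j\ge0$. Define

$$
P_n=\sum_j\|\phi_j\|^2\,\delta_{(w_j,\ \phi_j/\|\phi_j\|)}.
$$

The total masses tend to $|Z|$. By Mercer's theorem, this is the trace of the integral operator $\mathcal K$ with kernel $k(x-y)$. Let $\Pi_N$ project onto the first $N$ vectors of an orthonormal basis. Then

$$
\lim_n\int\|\phi-\Pi_N\phi\|^2\,dP_n=\operatorname{tr}\mathcal K-\operatorname{tr}(\Pi_N\mathcal K),
$$

which tends to $0$ as $N\to\infty$. So the $P_n$ are tight in the norm topology. Moreover,

$$
\int\big(1-(e_1^\top w)^2\big)\,dP_n=\int_Z\sum_{a\ge2}M_n(x,x)_{aa}\,dx\to0.
$$

Along a subsequence, $P_n$ therefore converges weakly to $\delta_{e_1}\otimes P$, where $P$ is carried by nonnegative functions of norm one. Fix a jointly measurable version of $(\phi,x)\mapsto\phi(x)$.

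On the unit sphere, the maps $\phi\mapsto\phi\otimes\phi\in L^2$ and $\phi\mapsto\phi\,\phi(\cdot+z)\in L^1$ are bounded and continuous. Hence

$$
\int\phi(x)\phi(y)\,dP=k(x-y) \tag{8}
$$

for almost every $(x,y)$. For each fixed difference $x-y$, it also holds for almost every $x$.

For $\phi\in\operatorname{supp}P$, select the atom of $P_n$ nearest to $(e_1,\phi)$, breaking ties by index. For large $n$, its feature has the form

$$
\phi^{(n)}(s,p)=h_n(s,p)\,\psi^{(n)}\big(s+\delta_n(\phi)^\top p\big),
$$

with $\phi^{(n)}\to\phi$ in $L^2(Z)$ and $\delta_n(\phi)\to0$. The quotient $\phi^{(n)}/h_n$ is invariant under the shift

$$
u_n(\phi,q)=\big(-\delta_n(\phi)^\top q,\ q\big),\qquad q\in\mathbb R^{d-1},
$$

which tends to $(0,q)$. Translation is continuous in $L^2$, so identities between products of shifted features pass to the limit in measure.

**Step 2: parallelograms.** Take $\phi_1,\phi_2\in\operatorname{supp}P$, and put $u=u_n(\phi_1,q)$ and $v=u_n(\phi_2,-q)$. Then

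$$
\phi_1^{(n)}(x)\,\phi_1^{(n)}(x+u+v)\,\phi_2^{(n)}(x+u)\,\phi_2^{(n)}(x+v)
=\phi_1^{(n)}(x+u)\,\phi_1^{(n)}(x+v)\,\phi_2^{(n)}(x)\,\phi_2^{(n)}(x+u+v),
$$

because both sides contain the same envelope values and the same channel values. Pass to the limit and integrate over $\phi_2$ using (8). For every $\phi\in\operatorname{supp}P$ and every $q$, we obtain

$$
\phi(s,p+q)\,\phi(s,p-q)=k(0,2q)\,\phi(s,p)^2 \tag{9}
$$

for almost all $(s,p)$ with $p\pm q\in D$.

Fix a generic $s$. Integrating (9) in $q$ against a bump near $0$ shows that $\phi(s,\cdot)$ has a continuous version, for which (9) holds everywhere. By (9), its positivity set is both open and closed in $D$. So it is identically zero or everywhere positive.

In the positive case, the second differences of $\log\phi(s,\cdot)$ equal $\log k(0,2q)$ and do not depend on $p$. Hence $\log\phi(s,\cdot)$ is a quadratic polynomial, whose quadratic part $-2Q$ is determined by $k$. Thus

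$$
\phi(s,p)=\chi_\phi(s)\,e^{\tau_\phi(s)^\top p-2Q(p)},\qquad k(0,p)=e^{-Q(p)}, \tag{10}
$$

with $\chi\ge0$ and $\tau$ jointly measurable. The form $Q(p)=p^\top Ap$ is positive semidefinite because $k\le1$. Call $\phi$ *active at $s$* if $\chi_\phi(s)>0$.

**Step 3: the distribution of $\tau$.** Insert (10) into (8) with $x=y$. For almost every $s$, the vector $\tau(s)$ has law $\mathcal N(0,2A)$ under $\chi(s)^2P$. In particular, it lies in the range of $A$ for almost every active feature.

Put $P_{s,t}=\chi(s)\chi(t)P$. For almost every $(s,t)$, (8) gives

$$
\int\exp\Big(u^\top\big(\tau(s)+\tau(t)\big)+\tfrac12z^\top\big(\tau(s)-\tau(t)\big)\Big)\,dP_{s,t}
=e^{4Q(u)}\,e^{Q(z)}\,k(s-t,z) \tag{11}
$$

for almost all $(u,z)$ with $u\pm z/2\in D$. The left side is convex and finite almost everywhere, hence continuous. So (11) holds for all such $(u,z)$.

In particular, $P_{s,t}$ has mass $k(s-t,0)$. When this is positive, normalize $P_{s,t}$. The moment generating function in (11) factorizes. Hence $\tau(s)+\tau(t)$ has law $\mathcal N(0,8A)$ and is independent of $\tau(s)-\tau(t)$.

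**Step 4: triangles.** Fix an eigenvector $e$ of $A$ with positive eigenvalue. Write $\sigma_\phi(s)=e^\top\tau_\phi(s)$ and $a_n(\phi)=e^\top\delta_n(\phi)$. We claim that for almost every $s$ there are invertible affine maps $\Lambda_n^s$ of $\mathbb R$ such that

$$
\Lambda_n^s\big(a_n(\phi)\big)\to\sigma_\phi(s)\quad\text{for $P$-almost every $\phi$ active at }s. \tag{12}
$$

Take $\phi_1,\phi_2,\phi_3\in\operatorname{supp}P$. Let $r_n\in\mathbb R^3$ be any unit vector orthogonal to $(1,1,1)$ and to $(a_n(\phi_i))_{i\le3}$. For a small fixed $c>0$, the three shifts $u_n(\phi_i,c\,r_{n,i}e)$ sum to zero. They are therefore the sides $x_{i+1}-x_i$ of a closed triangle with $x_4=x_1$, and

$$
\prod_{i=1}^3\phi_i^{(n)}(x_i)=\prod_{i=1}^3\phi_i^{(n)}(x_{i+1}).
$$

Let $r$ be a limit point of such vectors $r_n$. Passing to the limit and using (10), we get

$$
\sum_{i=1}^3r_i\,\sigma_{\phi_i}(s)=0
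$$

for almost every $s$ at which all three features are active. One null set serves for all limit points $r$, since finitely many of them span the rest.

If $\sigma_{\phi_1}(s)\ne\sigma_{\phi_2}(s)$, this equation and $\sum_ir_i=0$ determine $r$ up to sign, and $r_3\ne0$. It follows that $a_n(\phi_1)\ne a_n(\phi_2)$ for large $n$, and that

$$
\frac{a_n(\phi_3)-a_n(\phi_1)}{a_n(\phi_2)-a_n(\phi_1)}=-\frac{r_{n,2}}{r_{n,3}}\longrightarrow\frac{\sigma_{\phi_3}(s)-\sigma_{\phi_1}(s)}{\sigma_{\phi_2}(s)-\sigma_{\phi_1}(s)}.
$$

By Fubini's theorem, for almost every $s$ this holds for almost every such triple. By Step 3, $\sigma(s)$ is nondegenerate on the active features. Fix a generic active pair $\phi_1,\phi_2$ with different values of $\sigma(s)$, and let $\Lambda_n^s$ send $a_n(\phi_i)$ to $\sigma_{\phi_i}(s)$ for $i=1,2$. This proves (12).

**Step 5: linearity.** Take a generic pair $(s,t)$ with $k(s-t,0)>0$. Under $P_{s,t}$, the sum $\sigma(s)+\sigma(t)$ is nondegenerate and independent of the difference. So $\sigma(t)$ is nondegenerate.

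Apply (12) to two generic features that are active at $s$ and $t$ and have different values of $\sigma(t)$. This shows that $\Lambda_n^s\circ(\Lambda_n^t)^{-1}$ converges to an affine map $\Lambda_{s,t}$. By (12) again, $\sigma(s)=\Lambda_{s,t}(\sigma(t))$ almost surely under $P_{s,t}$. The difference $\sigma(s)-\sigma(t)$ is then both a function of the sum and independent of it. So it is constant, and $\Lambda_{s,t}$ is translation by this constant.

Doing this for an eigenbasis of the range of $A$ shows that $\tau(s)-\tau(t)$ is almost surely a constant vector in that range. Let $O=\{r\in I-I:k(r,0)>0\}$. By (11), for almost every $r\in O$,

$$
k(r,z)=k(r,0)\exp\big(-Q(z)+\tfrac12z^\top\beta(r)\big)\qquad(z\in D-D), \tag{13}
$$

where $\beta(s-t)$ is that constant vector. The resulting identity $k(r,z)k(r,-z)=k(r,0)^2e^{-2Q(z)}$ extends by continuity to all $r\in O$, so $k(r,z)>0$ there. Taking logarithms, (13) extends to all of $O$ with $\beta$ continuous.

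Limits of the maps $\Lambda_n^s\circ(\Lambda_n^t)^{-1}$ compose. Therefore

$$
\beta(s_0-s_N)=\sum_{j=1}^N\beta(s_{j-1}-s_j)
$$

for almost every tuple in $I^{N+1}$ whose displayed differences lie in $O$. By continuity, it holds for every such tuple. The case $N=2$ shows that $\beta$ is linear near $0$. Fine subdivisions then show that $\beta$ is linear on all of $O$, even if $O$ is disconnected.

Write $\beta(r)=4rAb$. Then (13) is (7) for $r\in O$. For almost every $r\notin O$, the measure in (11) is zero, so both sides of (7) vanish. Continuity gives (7) everywhere on $Z-Z$. ∎

## E Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Lemmas 2 and 3 give the ungated statement and the sufficiency of (S) and (G).

For the reverse direction, let $k$ be attainable on $\Omega=\mathbb R^d$. If $k$ is Gaussian, it is of type (G) with $f\equiv1$. If $k$ is a ridge, it is of type (G) with $Q=0$, by the last part of Lemma 2. Assume that it is neither.

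**Case 1: $U\ne\emptyset$.** Proposition 2 and Lemma 2 give (S).

**Case 2: $U=\emptyset$.** Proposition 3 applies to arbitrarily large cylinders. Both $A$ and $Ab$ are determined by $k$ near $0$, so (7) holds on all of $\mathbb R^d$. Completing the square gives

$$
k(s,p)=e^{-Q(p-sb)}f(s),\qquad f(s)=k(s,sb).
$$

By the last part of Lemma 2, $f\in\mathcal P$. This is (G). ∎

*Proof of Theorem 2.* A Gaussian or ridge profile is Gaussian on a hyperplane, so assume that $k$ is neither. If $U\ne\emptyset$, Proposition 2 gives ungated approximants on the ball. If $U=\emptyset$, Proposition 3 on a small cylinder gives $k(0,p)=e^{-Q(p)}$ near $0$. By (E2), this holds on the whole hyperplane. ∎
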